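# Efficient Estimation for Multistate Models Subject to Reporting Delays and Incomplete Event Adjudication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reserves in health and disability insurance are computed from transition hazards, and the newest data on these hazards are distorted by late reports and undecided claims. Buchardt, Furrer and Sandqvist proved that a two-step M-estimator for this setting is consistent, asymptotically normal and can be bootstrapped. They noted that it is not efficient. We construct an estimator with the same three properties whose asymptotic variance is the smallest that the estimating equations of the model allow. It needs no further model for the dependence between delays, adjudications and later events. When the number of claims per subject is bounded, we prove under positivity and smoothness conditions that this variance is the semiparametric efficiency bound.

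In a three-state disability model, we show that the variance of the two-step estimator can exceed the bound by an arbitrarily large factor.

## 1. Introduction

A disability insurer must estimate the hazards of rare events from data that are not yet settled. Some disabilities have occurred without having been reported, and some reported ones will be rejected. Since events are scarce, it matters how much of the available information an estimator uses.

Buchardt, Furrer and Sandqvist (2023), henceforth BFS, gave a general multistate model for such data, with left-truncation and right-censoring. Their Theorem 1 establishes consistency, asymptotic normality and bootstrap validity for a two-step estimator. We strengthen that theorem by finding the best possible asymptotic variance and attaining it.

### 1.1. Relevant literature

BFS discuss two routes to a smaller variance. The first, in their Remark 2, is to weight their score equations optimally. These equations are as many as the parameters, so weighting leaves the estimator unchanged. The second, in Section C of their supplement, is a joint likelihood for events and delays, which requires additional independence assumptions. The reserving method of Sandqvist (2023) uses the two-step estimator.

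For a single event without adjudication, van der Laan and Hubbard (1998) give locally efficient estimators of the survival function, and Shikuri and Fujisawa (2025) prove consistency of a joint parametric likelihood estimator. Maltzahn, Lukáts and Røysland (2026) derive efficient influence functions for occupation probabilities under right-censoring and treatment assignment. We know of no earlier efficiency bound for the model of BFS.

Unspecified dependence is known to carry information about parametric marginals; see Prokhorov and Schmidt (2009), Medovikov, Panchenko and Prokhorov (2024) and, for the related problem with known marginals, Bickel, Ritov and Wellner (1991). The last two papers assume a joint density that is positive relative to the product of the marginals, which ordered reporting can rule out. Guan, Jalilian and Waagepetersen (2015) find optimal estimating functions for a point process with a parametric mean measure.

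Our estimator is a one-step version of the generalized method of moments (Hansen, 1982; Chamberlain, 1987). The ridge regularization for infinitely many moments is due to Carrasco and Florens (2000).

### 1.2. Model considerations

Although its components are parametric, the model of BFS is semiparametric. It leaves free the censoring mechanism, the arrival of false claims, and the dependence of each delay on other delays and on later events. It also imposes infinitely many moment restrictions, of which the two-step estimator uses one per parameter.

The main difficulty is the lower bound. It requires perturbed laws that satisfy all the restrictions exactly, keep the observed reports in order, and allow censoring to depend on the history.

### 1.3. Contribution

We first characterize the model by its moment restrictions. We then give an estimator that uses them optimally, together with a closed-form variance estimator and a valid bootstrap. This part covers general multistate models.

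Our main technical result is the matching lower bound. We construct exact submodels by solving a Volterra equation forward in time, to balance occurrences and exposures, and then a recursion backward over the claims of a subject. Finally, we show that the gain over BFS is unbounded.

Section 2 presents the example, Section 3 the model, and Section 4 the estimator. Section 5 states the main theorem, and Section 6 returns to the example. The proofs are in Sections A–D of the Supplementary material.

## 2. Motivating Insurance Application

An active insured becomes disabled with hazard $\theta_1$ and then reactivates with hazard $\theta_2$. Disability is reported after an exponential delay with rate $f>\theta_2$, and reactivation is reported at once. Everyone is followed on $[0,2]$, the analysis takes place at time $2$, and all claims are true. All three parameters are unknown.

The model is silent on whether late reporters stay disabled for longer. Suppose that they do, in the following way. Fix $c\in(0,1/4]$, and let the onset time $T$ and the delay $U$ be independent standard exponentials. Using independent randomization, let the duration of the disability be

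$$
T'=\begin{cases}U/c&\text{with probability }1-c,\\ U+E&\text{with probability }c,\end{cases}
$$

where $E$ is zero with probability $c$ and otherwise exponential with rate $c$. The Laplace transform of $U+E$ is $c/(c+s)$, so $T'$ is exponential with rate $c$. Also $T'\ge U$, so the reports arrive in order.

This law belongs to the model of BFS with $(\theta_1,\theta_2,f)=(1,c,1)$. For small $c$, few reactivations are observed, but the many observed delays are informative about $\theta_2$.

## 3. Model Specification

We use the model of BFS, with the adjudication information that they recommend. The parameter is $\beta=(\theta,f,g)\in\mathbb B\subset\mathbb R^p$, with true value $\beta_0$.

A process with finitely many states jumps to state $k$ with hazard $\mu_k^*(t;j,\theta)$. The *history* $j$ lists the baseline information and the times and states of the jumps so far. Given the history $j$ up to and including a jump, the reporting delay of that jump has distribution function $\mathrm{pr}_U(\cdot\,;j,f)$. Delays have densities with respect to a fixed $\sigma$-finite measure $du$, which may have an atom at zero. The jumps reported by the time of analysis $\eta$ form the *thinned process*.

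**Assumption 1.** If a jump has been reported by time $\eta$, then so have all earlier jumps.

As in BFS, every $(\theta,f)$ is supposed to be realized by some law satisfying this assumption. BFS require all reporting times to be ordered, but the proof of their Lemma 1 uses only Assumption 1. That lemma says that the thinned process has, in its own filtration, the hazards

$$
\mu_\beta(j,t,k)=\frac{P^*(t)\,\mu_k^*(t)\,\mathrm{pr}_U\{\eta-t;(j,t,k)\}}{\mathrm{pr}_U(\eta-t_j;j)-\int_{t_j}^tP^*(s)\sum_l\mu_l^*(s)\,\mathrm{pr}_U\{\eta-s;(j,s,l)\}\,ds}.
$$

Here $t_j$ is the last jump time in $j$ and $P^*(t)=\exp\{-\int_{t_j}^t\sum_l\mu_l^*(s)\,ds\}$. If $j$ has no jumps, then $t_j=0$ and the first term of the denominator is $1$.

Let $p_\beta(u\mid j,t,k)$ be the delay density truncated to $[0,\eta-t]$. Write $z=(k,u)$, $y=(j,t,z)$ and $y^+=(j,t,k)$, and put

$$
\lambda_\beta(y)=\mu_\beta(j,t,k)\,p_\beta(u\mid j,t,k).
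$$

Integration $dz$ means summation over $k$ and integration $du$.

A subject is under observation on $(V,C]$, where $C\le\eta$. The baseline information $W$ contains the covariates $X$, the entry time $V$, and whatever part of the earlier history is needed to evaluate $\lambda_\beta$. Probabilities are conditional on entry, and we identify $W$ with the history at entry.

**Assumption 2.** Consider the filtration generated by $W$, $C\wedge t$ and the thinned jumps in $(V,C\wedge t]$. These jumps have hazards $1_{(V,C]}\mu_\beta$. Given the filtration at the time of such a jump, its delay has density $p_\beta$.

The data contain $M$ reported *claims* $y_1,\dots,y_M$, where $y_m=(j_m,t_m,z_m)$ and $V<t_1<\dots<t_M\le C$. The true claims are the thinned jumps in $(V,C]$, and $j_m$ is the history formed by the true claims before $y_m$. Each claim has a finite-state adjudication path $\pi_m$, observed from its report until $\eta$ and absorbed at the decision. Define the *records* and the observation by

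$$
R_0=(W,C),\qquad R_m=(y_m,C,\pi_m),\qquad Z=(R_0,\dots,R_M).
$$

For $m>M$, let $R_m$ be a cemetery symbol.

For a record $R=(y,C,\pi)$, let $x_{t,l}$ consist of $y$, $C\wedge t$, the path before $t$, the time $t$ and a new adjudication state $l$. Given hazards $\omega_g(x)$ and a function $a(x)$, put

$$
A_g(a;R)=\sum_{t:\,\pi(t)\ne\pi(t-)}a(x_{t,\pi(t)})-\int\sum_la(x_{t,l})\,\omega_g(x_{t,l})\,dt.
$$

The integral is over the period in which the claim is observed to be pending.

**Assumption 3.**

(i) Each claim is decided no later than the next one is reported.

(ii) Given the claim, $C\wedge t$ and its path so far, the adjudication hazards are $\omega_g$. That is, $\sum_{m=1}^MA_g(a;R_m)$ has mean zero for all bounded $a$.

(iii) Given $R_M$, the last claim is true with probability $w_g(R_M)$. Here $w_g$ is known up to $g$, and it equals the outcome when the claim has been decided.

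We observe independent copies $Z_1,\dots,Z_n$ of $Z$. We write $P$ for the true law, $\mathbb P_n$ for the empirical law, and $PF$ for $\int F\,dP$.

## 4. Estimation

### 4.1. General considerations

An *instrument* is a pair $\iota=(h,a)$ of functions $h(y)$ and $a(x)$. With $\bar h_\beta(j,s)=\int(h\lambda_\beta)(j,s,z)\,dz$, define

$$
\begin{aligned}
b_\beta(\iota;R_0)&=-\int_V^C\bar h_\beta(W,s)\,ds,\\
b_\beta(\iota;R)&=w_g(R)\Big[h(y)-\int_t^C\{\bar h_\beta(y^+,s)-\bar h_\beta(j,s)\}\,ds\Big]+A_g(a;R),\\
\psi_\beta(\iota)&=\sum_{m=0}^Mb_\beta(\iota;R_m).
\end{aligned}\tag{1}
$$

If $h$ is the indicator of a cell and $a=0$, then $\psi_\beta(\iota)$ is the imputed number of occurrences in the cell minus the number predicted from the imputed exposure. The score equations of BFS correspond to the instruments

$$
(\nabla_\theta\log\mu_\beta,\,0),\qquad(\nabla_f\log p_\beta,\,0),\qquad(0,\,\nabla_g\log\omega_g).\tag{2}
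$$

Throughout, $\lambda_\beta$, $\omega_g$ and $w_g$ are twice continuously differentiable in the parameter. Let $\lambda^\sharp(y)$ be the supremum over $\beta$ of the norms of $\lambda_\beta(y)$ and its first two derivatives, and define $\omega^\sharp$ and $w^\sharp$ likewise.

Obtain $\Psi(\iota)$ from $\psi_\beta(\iota)$ by substituting $|h|,|a|,\lambda^\sharp,\omega^\sharp,w^\sharp$ and changing every minus sign to a plus. Then $4\Psi(\iota)$ dominates $\psi_\beta(\iota)$ and its first two derivatives. Put $\Psi=\Psi(1,1)$.

**Lemma 1.** *Let $Q$ be a law of $Z$ with $Q\Psi<\infty$. If $Q$ arises under Assumptions 1–3 with parameter $\beta$, then*

$$
Q\psi_\beta(\iota)=0\quad\text{for all bounded }\iota.\tag{3}
$$

*Suppose that $W=(X,V)$, that subjects enter when the thinned process has no jump by time $V$, and that the cumulative hazard of the first jump on $[0,\eta]$ is bounded. Then, conversely, every such $Q$ satisfying Assumption 3(i) and (3) arises under Assumptions 1–3 with parameter $\beta$.*

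The converse covers entry in the initial state and, in particular, the absence of truncation. For other entry schemes, our lower bound refers to the model defined by (3).

Call $\iota$ *admissible* if $P\Psi(\iota)^2<\infty$, and put $D(\iota)=-P\nabla_\beta\psi_{\beta_0}(\iota)$, a row vector. A $p$-tuple $\boldsymbol\iota$ of admissible instruments with nonsingular $D(\boldsymbol\iota)$ gives the influence function $D(\boldsymbol\iota)^{-1}\psi_{\beta_0}(\boldsymbol\iota)$. Let $\mathcal I$ be the closure of these functions in $L^2(P)^p$. It is an affine space. We denote its element of least norm by $\varphi_*$ and set

$$
\mathbf V_*=P\varphi_*\varphi_*^\top.
$$

### 4.2. Preliminary estimation

Let $\iota_1,\iota_2,\dots$ enumerate the instruments $(1_B,0)$ and $(0,1_{B'})$. Here $B$ and $B'$ run through countable $\pi$-systems that generate the Borel sets of $y$ and $x$ and contain the whole spaces. Rectangles with rational corners may be used. For any $k_n\to\infty$, put

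$$
\boldsymbol\psi_\beta=\big(i^{-1}\psi_\beta(\iota_i)\big)_{i\le k_n},\qquad\bar\beta_n\in\operatorname*{arg\,min}_{\beta\in\mathbb B}\|\mathbb P_n\boldsymbol\psi_\beta\|.
$$

Only the $n^{1/2}$-consistency of $\bar\beta_n$ and of its bootstrap version is used. The estimator of BFS may therefore take its place whenever it has these properties.

### 4.3. Efficient estimation

Let $\alpha_n\to0$ with $\liminf n\alpha_n^3>0$; for example, $\alpha_n=n^{-1/3}$. Put

$$
\hat D=-\mathbb P_n\nabla\boldsymbol\psi_{\bar\beta_n},\qquad\hat\Omega=\mathbb P_n\boldsymbol\psi_{\bar\beta_n}\boldsymbol\psi_{\bar\beta_n}^\top+\alpha_nI.
$$

The variance estimator and the estimator are

$$
\hat{\mathbf V}_n=(\hat D^\top\hat\Omega^{-1}\hat D)^{-1},\qquad\hat\beta_n=\bar\beta_n+\hat{\mathbf V}_n\hat D^\top\hat\Omega^{-1}\,\mathbb P_n\boldsymbol\psi_{\bar\beta_n}.
$$

Repeating both steps on $n$ subjects drawn with replacement gives $\hat\beta_n^{\rm boot}$.

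## 5. Asymptotic Properties

Let $J(t)$ be the history of true claims up to time $t$. Define the exposure measures by

$$
e(dj,dt)=P\{J(t-)\in dj,\ V<t\le C\}\,dt,\qquad\int a\,de_A=P\sum_{m=1}^M\int\sum_la(x_{t,l})\,dt,
$$

where $x_{t,l}$ is formed from $R_m$.

**Assumption 4.**

(i) The set $\mathbb B$ is compact and convex, $\beta_0$ is an interior point, and $P\Psi^4<\infty$.

(ii) If $\omega_g=\omega_{g_0}$ a.e. $de_A$, then $g=g_0$. If $\lambda_\beta=\lambda_{\beta_0}$ a.e. $dz\,de$, then $(\theta,f)=(\theta_0,f_0)$.

(iii) The coordinates of $\nabla_g\omega_{g_0}$ are linearly independent modulo $de_A$-null sets. Those of $\nabla_{(\theta,f)}\lambda_{\beta_0}$ are linearly independent modulo $dz\,de$-null sets.

The lower bound needs more notation. Let $\Gamma$ be the mean measure of the records, so that $\Gamma b=P\sum_{m=0}^Mb(R_m)$. Let $\Gamma(\cdot\mid y)$ be the corresponding conditional law of a claim record given $y$. Define the likelihood ratios

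$$
L_g^A(R)=\prod\frac{\omega_g}{\omega_{g_0}}\,\exp\Big\{-\int\sum_l(\omega_g-\omega_{g_0})\,dt\Big\},\qquad
L_\beta(R)=\frac{\lambda_\beta(y)}{\lambda_{\beta_0}(y)}L_g^A(R),\qquad
H_\beta(j)=\prod\frac{\mu_\beta}{\mu_{\beta_0}}.
$$

The first product is over the transitions of $\pi$, and the last is over the jumps of $j$ after entry. Put

$$
K_m(\beta)=H_\beta(j_m)^{-1}\prod_{1\le l\le M,\ l\ne m}L_\beta(R_l),\qquad j_0=W.
$$

**Assumption 5.** There are $m_0<\infty$, $\varepsilon>0$ and a neighborhood of $\beta_0$ for which the following hold.

(i) $M\le m_0$, and $P(M=m\mid R_m)\ge\varepsilon$ on $\{M\ge m\}$ for every $m\ge0$.

(ii) Given the history formed by the first $d\ge0$ true claims, the probability that $C=\eta$ and that there is no further true claim is at least $\varepsilon$.

(iii) $\Gamma(w_{g_0}\mid y)\ge\varepsilon$.

(iv) The zero sets of $\lambda_\beta$ and $\omega_g$ do not depend on $\beta$. The hazard $\omega_{g_0}$ and the first two derivatives of $\log\omega_g$ and $w_g$ are bounded. So are $\int\sup_\beta\|\nabla^ip_\beta\|\,du$ and $\iint\sup_\beta\|\nabla^i\lambda_\beta\|\,dz\,dt$ for $i=1,2$.

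(v) On $\{M\ge m\}$, the first two derivatives of $\log K_m$ are dominated by a variable $G_m$ with $P(e^{\varepsilon G_m}\mid R_m)\le1/\varepsilon$.

Conditions (i)–(iii) say that any claim may be the last, that follow-up may be complete, and that any claim may be true. Given the other conditions, (v) is automatic if the first two log-derivatives of $\lambda_\beta$ are bounded and the adjudication model has no cycles.

**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

*(i) Consistency and asymptotic normality: We have*

$$
n^{1/2}(\hat\beta_n-\beta_0)=n^{-1/2}\sum_{i=1}^n\varphi_*(Z_i)+o_P(1)\ \to\ N(0,\mathbf V_*)
$$

*in distribution, and $\hat{\mathbf V}_n\to\mathbf V_*$ in probability. The conditional law of $n^{1/2}(\hat\beta_n^{\rm boot}-\hat\beta_n)$ given the data converges weakly to $N(0,\mathbf V_*)$ in probability.*

*(ii) Dominance: For every $\varphi\in\mathcal I$,*

$$
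\operatorname{Var}\varphi=\mathbf V_*+\operatorname{Var}(\varphi-\varphi_*).
$$

*The influence function of the estimator of BFS belongs to $\mathcal I$, provided that the instruments (2) and their derivatives are dominated near $\beta_0$ by an admissible instrument.*

*(iii) Efficiency: Suppose also that Assumption 5 holds. Then there is a family of submodels $t\mapsto Q_t$ through $P$, differentiable in quadratic mean and satisfying (3) exactly at parameters $\beta_t$, for which $\varphi_*$ is the efficient influence function. The estimator $\hat\beta_n$ is regular along them. The limit law of every estimator that is regular along them is a convolution with $N(0,\mathbf V_*)$. For arbitrary estimators $T_n$ and every subconvex loss $\ell$,*

$$
\sup_{\mathcal F}\ \liminf_{n\to\infty}\ \max_{(Q_t)\in\mathcal F}\ Q^n_{n^{-1/2}}\,\ell\{n^{1/2}(T_n-\beta_{n^{-1/2}})\}\ \ge\ \int\ell\,dN(0,\mathbf V_*),
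$$

*where $\mathcal F$ ranges over the finite subfamilies. The same statements hold for $\theta$ alone, with the corresponding block of $\mathbf V_*$.*

**Remark 1.** BFS assume second moments where we assume fourth. The fourth moment serves only to give an explicit $\alpha_n$. If merely $P\Psi^2<\infty$, the theorem holds whenever $\alpha_n\to0$ slowly enough; see Section B.3.

On the other hand, we do not need their Assumption 6(iv), that the reverse time hazard of the delay is integrable on $[0,\eta]$. That condition fails for exponential and Weibull delays, since the integral is $\log\mathrm{pr}_U(\eta)-\log\mathrm{pr}_U(0)=\infty$.

## 6. Efficiency Gain in the Application

**Proposition 1.** *The law of Section 2 satisfies Assumptions 1–5, with $\mathbb B$ a small box around $(1,c,1)$. Let $v(c)$ be the asymptotic variance of the two-step estimator of $\theta_2$, and let $v_*(c)$ be that of our estimator. There is a constant $K>0$ such that, for all sufficiently small $c$,*

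$$
v(c)\ge c/K,\qquad v_*(c)\le Kc^2.
$$

*In particular, $v(c)/v_*(c)\to\infty$ as $c\to0$.*

The relative asymptotic standard error of the two-step estimator is thus at least of order $(nc)^{-1/2}$, which reflects the number of observed reactivations. For our estimator it is $O(n^{-1/2})$, with a constant that does not depend on $c$. The example builds on the observation of Joe (2005) that a nearly functional relation between two variables can be very informative about their marginal parameters.

## 7. Closing Remarks

The model of BFS contains more information than its score equations use, and this information can be recovered without further modeling.

Parts (i) and (ii) of Theorem 1 allow any number of claims, whereas the lower bound is proved only for a bounded number. The lower bound refers to Assumptions 1–3. Its submodels keep all observed reports in order, but we do not require this of the unobserved reports of jumps after $C$. When $C=\eta$, this distinction disappears; see Section A. The results are asymptotic for a fixed law, and we have not studied the choice of cells and of $\alpha_n$ in finite samples.

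# Supplementary Material

## A. Distribution of the Observed Data

*Proof of Lemma 1.* By Assumption 3(iii), replacing $w_g$ in (1) by the indicator that the claim is true does not change the mean of $\psi_\beta(h,0)$. After this replacement, the sum telescopes to

$$
\sum_{m:\ y_m\text{ true}}h(y_m)-\int_V^C\bar h_\beta\{J(s-),s\}\,ds.\tag{A.1}
$$

On $\{s\le C\}$, the predictable processes of the filtration in Assumption 2 are exactly the functions of $(J(s-),s)$. Hence Assumption 2 is equivalent to (A.1) having mean zero for all bounded $h$. Together with Assumption 3(ii), this gives (3).

Conversely, draw $Z$ from $Q$ and declare the last claim true with probability $w_g(R_M)$. Then Assumption 3 holds, and (A.1) has mean zero. Continue the true claims on $(C,\eta]$ with marked intensity $\lambda_\beta$. For the continued process, (A.1) has mean zero with $C$ replaced by $\eta$. Thus, given $W$, its hazards on $(V,\eta]$ are $\mu_\beta$, and each delay has density $p_\beta$ given the history up to its jump.

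Let $P_\beta$ be any latent law with parameter $(\theta,f)$ that satisfies Assumption 1. Let $\varpi(W)$ be its probability of no thinned jump by time $V$, given $X$. By hypothesis, $\varpi$ is bounded away from zero. Give $W$ the population law proportional to $Q(dW)/\varpi(W)$. Given $W$, use the above construction with probability $\varpi(W)$. Otherwise, draw from $P_\beta$ conditioned on a thinned jump by time $V$. The times and states of the thinned jumps now have their $P_\beta$-law.

Finally, draw the unreported jumps and their delays from their $P_\beta$-conditional law, given $X$ and these times and states. The latent jumps, the number reported and the unreported delays then have the same joint law as under $P_\beta$. Each reported delay has the correct truncated law. Hence the hazards are $\mu^*$, the delay distributions are $\mathrm{pr}_U$, and Assumptions 1–3 hold. ∎

If $C=\eta$ and all reports are ordered under $P_\beta$, they are also all ordered under the constructed law.

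## B. Asymptotics for the Parameters

We write $\psi(\iota)=\psi_{\beta_0}(\iota)$. Assumptions 1–4 are in force.

### B.1. Influence functions

By (3),

$$
P\psi_\beta(0,a)=\int a(\omega_{g_0}-\omega_g)\,de_A,
$$

and, if $g=g_0$,

$$
P\psi_\beta(h,0)=\iint h(\lambda_{\beta_0}-\lambda_\beta)\,dz\,de.
$$

The chosen $\pi$-systems determine finite signed measures. So if $P\psi_\beta(\iota_i)=0$ for all $i$, Assumption 4(ii) gives first $g=g_0$ and then $\beta=\beta_0$. Differentiating the two displays and using Assumption 4(iii) shows in the same way that $D(\iota_i)v=0$ for all $i$ implies $v=0$. Thus finitely many of the $D(\iota_i)$ have rank $p$, and $\mathcal I$ is nonempty.

By linearity, $\mathcal I$ is the closure of $\{\psi(\boldsymbol\iota):D(\boldsymbol\iota)=I\}$. It is therefore a translate of $\mathcal L_0^p$, where $\mathcal L_0$ is the closure of $\{\psi(\iota):D(\iota)=0\}$.

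**Lemma 2.** *The functions $\psi(\boldsymbol\iota)$, where $D(\boldsymbol\iota)=I$ and each coordinate of $\boldsymbol\iota$ is a finite linear combination of the $\iota_i$, are dense in $\mathcal I$.*

*Proof.* Consider the admissible $\iota$ for which $(\psi(\iota),D(\iota))$ lies in the closed span of the $(\psi(\iota_i),D(\iota_i))$ in $L^2(P)\times\mathbb R^p$. They form a linear space. By dominated convergence, this space is closed under pointwise limits dominated by an admissible instrument. It contains all bounded instruments by the monotone class theorem, and then all admissible ones by truncation. Multiplying an approximating tuple by the inverse of its derivative matrix restores $D=I$. ∎

*Proof of Theorem 1(ii).* The coordinates of $\varphi_*$ are orthogonal to $\mathcal L_0$, and $\varphi-\varphi_*\in\mathcal L_0^p$. This gives the variance identity.

Let $\boldsymbol\iota_\beta$ be the tuple (2). By dominated convergence, (3) extends to admissible instruments. The expected Jacobian of $\psi_\beta(\boldsymbol\iota_\beta)$ at $\beta_0$ is therefore

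$$
-D(\boldsymbol\iota_{\beta_0})+P\psi(\nabla\boldsymbol\iota_{\beta_0})=-D(\boldsymbol\iota_{\beta_0}).
$$

So the influence function of the stacked score equations of BFS is $D(\boldsymbol\iota_{\beta_0})^{-1}\psi(\boldsymbol\iota_{\beta_0})\in\mathcal I$. ∎

### B.2. Consistency

In the rest of Section B, $\mathbb P_n$ stands for either the empirical measure or its bootstrap version, and stochastic orders refer to all the randomness. In both cases, for $F$ with values in a Hilbert space,

$$
\mathbb E\|(\mathbb P_n-P)F\|^2\le2P\|F\|^2/n.\tag{B.1}
$$

Since $\sum i^{-2}<\infty$, the vector $\boldsymbol\psi_\beta$ and its first two derivatives are bounded in norm by a fixed multiple of $\Psi$, whatever the value of $k_n$.

**Proposition 2.** $\bar\beta_n-\beta_0=O_P(n^{-1/2})$.

*Proof.* For some $\gamma>0$ and all large $n$, we have $\|P\boldsymbol\psi_\beta\|\ge\gamma\|\beta-\beta_0\|$ on $\mathbb B$. Near $\beta_0$, this follows from the rank statement in Section B.1. Elsewhere it follows from identifiability and compactness, since the left side is continuous in $\beta$ and nondecreasing in $k_n$.

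Applying (B.1) on a finite net and using the bound on the second derivative gives $\sup_\beta\|(\mathbb P_n-P)\nabla\boldsymbol\psi_\beta\|=o_P(1)$. Therefore

$$
\gamma\|\bar\beta_n-\beta_0\|\le\|\mathbb P_n\boldsymbol\psi_{\bar\beta_n}\|+\|(\mathbb P_n-P)\boldsymbol\psi_{\bar\beta_n}\|\le2\|\mathbb P_n\boldsymbol\psi_{\beta_0}\|+o_P(1)\|\bar\beta_n-\beta_0\|.
$$

The claim follows from (B.1). ∎

### B.3. Asymptotic normality

*Proof of Theorem 1(i).* Write $\boldsymbol\psi=\boldsymbol\psi_{\beta_0}$, and put

$$
D=-P\nabla\boldsymbol\psi_{\beta_0},\quad\Omega=P\boldsymbol\psi\boldsymbol\psi^\top+\alpha_nI,\quad\mathbf V_n=(D^\top\Omega^{-1}D)^{-1},\quad B_n=\Omega^{-1}D\mathbf V_n.
$$

Among matrices $B$ with $B^\top D=I$, the matrix $B_n$ minimizes

$$
\operatorname{tr}B^\top\Omega B=P\|\varphi_*\|^2+P\|B^\top\boldsymbol\psi-\varphi_*\|^2+\alpha_n\|B\|^2.
$$

Here $\|B\|$ is the Frobenius norm, and we have used part (ii). By Lemma 2, the second term can be made arbitrarily small by a fixed $B$ padded with zero rows. Hence

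$$
P\|B_n^\top\boldsymbol\psi-\varphi_*\|^2+\alpha_n\|B_n\|^2\to0,\qquad\mathbf V_n=B_n^\top\Omega B_n\to\mathbf V_*.\tag{B.2}
$$

By (B.1), Proposition 2 and $P\Psi^4<\infty$, both $\|\hat D-D\|$ and $\|\hat\Omega-\Omega\|$ are $O_P(n^{-1/2})$. The smallest singular value of $D$ is bounded away from zero, and the operator norm of $\hat\Omega$ is $O_P(1)$. Put

$$
\hat B=\hat\Omega^{-1}\hat D\hat{\mathbf V}_n,\qquad B^\dagger=B_n+\hat D(\hat D^\top\hat D)^{-1}(D-\hat D)^\top B_n,\qquad\Delta=\hat B-B^\dagger.
$$

Then $\|B^\dagger-B_n\|=O_P(n^{-1/2}\|B_n\|)$. Also $\Delta^\top\hat D=0$, so that $\Delta^\top\hat\Omega\hat B=0$. Since $\Omega B_n=D\mathbf V_n$,

$$
\alpha_n\|\Delta\|^2\le\operatorname{tr}\Delta^\top\hat\Omega\Delta=-\operatorname{tr}\Delta^\top\{\hat\Omega(B^\dagger-B_n)+(\hat\Omega-\Omega)B_n+(D-\hat D)\mathbf V_n\}.
$$

With (B.2), this gives

$$
\|\hat B-B_n\|=O_P\{\alpha_n^{-1}n^{-1/2}(1+\|B_n\|)\}=o_P\{(n\alpha_n^3)^{-1/2}\}=o_P(1).\tag{B.3}
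$$

Taylor expansion gives $\mathbb P_n\boldsymbol\psi=\mathbb P_n\boldsymbol\psi_{\bar\beta_n}+\hat D(\bar\beta_n-\beta_0)+O_P(n^{-1})$. Multiply by $\hat B^\top$ and use $\hat B^\top\hat D=I$. By (B.1)–(B.3),

$$
\hat\beta_n-\beta_0=\hat B^\top\mathbb P_n\boldsymbol\psi+O_P(\|\hat B\|/n)=\mathbb P_n\varphi_*+o_P(n^{-1/2}).
$$

The central limit theorem now gives the first assertion. Subtracting the expansions for the two choices of $\mathbb P_n$ reduces the bootstrap assertion to the bootstrap central limit theorem for a mean with finite variance (van der Vaart, 1998, Theorem 23.4).

Finally, $\hat{\mathbf V}_n=\hat B^\top\hat\Omega\hat B$. Both $\|\hat\Omega^{1/2}(\hat B-B_n)\|$ and $B_n^\top(\hat\Omega-\Omega)B_n$ are $o_P(1)$. Hence $\hat{\mathbf V}_n-\mathbf V_n=o_P(1)$. ∎

If only $P\Psi^2<\infty$, truncation and (B.1) give $\|\hat\Omega-\Omega\|=o_P(1)$. This is $O_P(\epsilon_n)$ for some $\epsilon_n\to0$ with $\epsilon_n\ge n^{-1/2}$. The same proof then applies when $\alpha_n^3\ge\epsilon_n^2$.

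## C. Efficiency

Assumptions 1–5 are in force. The restrictions (3) involve a law only through its mean measure of records. We first learn how to correct a mean measure and then how to realize it by a law.

### C.1. Occurrences and exposures

Let $\nu(dy)=\lambda_{\beta_0}(y)\,dz\,e(dj,dt)$ be the mean measure of the true claims. It is the $y$-marginal of $w_{g_0}\Gamma$. By Assumption 5(iii), the $y$-marginal of $\Gamma$ lies between $\nu$ and $\nu/\varepsilon$. We regard functions of $y$, and the functions $A_g(a)$, as functions of records that vanish at $R_0$.

Let $\Lambda$ be the mean measure of the histories visited by $J$. It is the law of $W$ plus the image of $\nu$ under $y\mapsto y^+$. By Assumption 5(ii),

$$
e(dj,ds)=\bar e(j,s)\,\Lambda(dj)\,ds,\qquad\varepsilon\le\bar e(j,s)\le1\quad\text{for }t_j\vee V<s\le\eta.
$$

The kernel $\nu(dt,dz\mid j)=\bar e(j,t)\lambda_{\beta_0}(j,t,z)\,dt\,dz$ describes the next true claim, so its mass is at most one.

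Under $\Gamma(\cdot\mid y)$, the adjudication path has the bounded hazards $\omega_{g_0}$ in the filtration generated by $y$, $C\wedge t$ and the path. Its number of transitions is therefore stochastically dominated by a fixed Poisson variable. Write $A=A_{g_0}$ and $\nu_A=\omega_{g_0}e_A$. The martingale property and the isometry for counting process integrals (Andersen et al., 1993, Chapter II) give

$$
\Gamma\{A(a)\mid y\}=0,\qquad\Gamma\{A(a)A(a')\}=\int aa'\,d\nu_A.\tag{C.1}
$$

Now let $\Gamma'$ be a measure on records. Let $\nu'$ be the $y$-marginal of $w_g\Gamma'$, and let $G'(s\mid y)$ be the conditional probability of $\{C\ge s\}$ under $w_g\Gamma'$. By (1),

$$
\Gamma'b_\beta(h,0)=\int h\,d\nu'-\iint h\lambda_\beta\,dz\,de',\tag{C.2}
$$

where $e'$ is defined by

$$
\int F\,de'=\int\Gamma'(dR_0)\int_V^CF(W,s)\,ds+\int\nu'(dy)\int_t^\eta G'(s\mid y)\{F(y^+,s)-F(j,s)\}\,ds.\tag{C.3}
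$$

Suppose that $\nu'(dy)=\chi(y)H_\beta(j)\lambda_\beta(y)\,dz\,e(dj,dt)$. This measure can also be written as $\chi(y)H_\beta(y^+)p_\beta(u\mid y^+)\,du\,\Lambda(dy^+)$. Use the latter form for $F(y^+,s)$ and the former for $F(j,s)$. The second term of (C.3) then becomes $\int FH_\beta\,\mathcal K'\chi\,de$, where $\mathcal K'=\mathcal K_1'-\mathcal K_2'$ and

$$
\begin{aligned}
\mathcal K_1'\chi(j,s)&=\frac1{\bar e(j,s)}\int\chi(j,u)\,G'(s\mid j,u)\,p_\beta(u\mid j)\,du,\\
\mathcal K_2'\chi(j,s)&=\frac1{\bar e(j,s)}\int_{t_j\vee V}^s\bar e(j,t)\int(\chi\lambda_\beta)(j,t,z)\,G'(s\mid j,t,z)\,dz\,dt.
\end{aligned}\tag{C.4}
$$

In the first line, $(j,u)$ is the claim $y$ with $y^+=j$ and delay $u$, and $\mathcal K_1'\chi=0$ when $j=W$. We view $\mathcal K'\chi$ as a function of $y=(j,s,z)$ that does not depend on $z$. We drop the primes when $\beta=\beta_0$ and $\Gamma'=\Gamma$.

**Lemma 3.** *The operator $I-\mathcal K$ has a bounded inverse on $L^2(\nu)$ and on $L^\infty(\nu)$.*

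*Proof.* We have $|\mathcal K_1\chi|\le\varepsilon^{-1}\int|\chi|p_{\beta_0}\,du$, and the $j$-marginal of $\nu$ is at most $\Lambda$. Jensen's inequality gives $\|\mathcal K_1\|\le1/\varepsilon$ on both spaces.

Since $\nu(\cdot\mid j)$ has mass at most one and no atoms in time, iteration gives

$$
|\mathcal K_2^i\chi(j,s)|\le\frac{\varepsilon^{-i}}{(i-1)!}\int|\chi|\,d\nu(\cdot\mid j).
$$

Hence $I+\mathcal K_2$ is invertible on both spaces by its Neumann series, and the inverse acts separately for each $j$.

The operator $\mathcal K_1$ takes functions supported on histories with $d$ jumps to functions supported on histories with $d+1$ jumps. Since $M\le m_0$, the operator $(I+\mathcal K_2)^{-1}\mathcal K_1$ is nilpotent. The result follows from

$$
I-\mathcal K=(I+\mathcal K_2)\{I-(I+\mathcal K_2)^{-1}\mathcal K_1\}.\qquad∎
$$

### C.2. Bounded nuisance scores

Let $\mathcal L$ be the closure of $\{\psi(\iota):\iota\text{ bounded}\}$ in $L^2(P)$. Let $\mathcal N$ be the orthogonal complement of $\mathcal L$ and the constants.

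To $\zeta\in L^2(P)$ we associate $r_\zeta\in L^2(\Gamma)$ by

$$
\Gamma(r_\zeta b)=P\Big\{\zeta\sum_{m=0}^Mb(R_m)\Big\}\quad\text{for all }b\in L^2(\Gamma).
$$

Since $M\le m_0$, the map $\zeta\mapsto r_\zeta$ is bounded in $L^2$. It is also a contraction in $L^\infty$.

**Proposition 3.** *The bounded elements of $\mathcal N$ are dense in $\mathcal N$.*

*Proof.* We build a continuous projection onto $\mathcal N$ from three corrections.

*Adjudication.* For $r\in L^2(\Gamma)$, (C.1) gives a unique $a_r\in L^2(\nu_A)$ with $\Gamma\{rA(a)\}=\int aa_r\,d\nu_A$ for all $a$. The function $A(a_r)$ is an orthogonal projection of $r$.

Suppose that $r$ is bounded and vanishes on paths with more than $N$ transitions. Since $\Gamma|A(a)|\le2\int|a|\,d\nu_A$, we have $|a_r|\le2\|r\|_\infty$. Moreover, $a_r(x)=0$ when $x$ records more than $N$ earlier transitions. Thus $A(a_r)$ is bounded.

*Occurrences and exposures.* The map $h\mapsto b_{\beta_0}(h,0)$ is bounded from $L^i(\nu)$ to $L^i(\Gamma)$ for $i=1,2$. Indeed,

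$$
\int|\bar h_{\beta_0}(j,s)|\,ds\le\varepsilon^{-1}\int|h|\,d\nu(\cdot\mid j),
$$

and the law of $W$ and the images of $\nu$ under $y\mapsto j$ and $y\mapsto y^+$ are each at most $\Lambda$. Its adjoint $\mathcal R$, defined by

$$
\Gamma\{r\,b_{\beta_0}(h,0)\}=\int h\,\mathcal Rr\,d\nu,
$$

is therefore bounded in $L^2$ and in $L^\infty$. For a function $\chi$ of $y$, (C.2)–(C.4) give $\mathcal R\chi=(I-\mathcal K)\chi$.

*From records to subjects.* Given $r$, define $\delta_{m_0},\dots,\delta_0$ in this order by

$$
\delta_m(R_m)=\frac{r(R_m)-P\{\delta_M(R_M)1_{M>m}\mid R_m\}}{P(M=m\mid R_m)}\quad\text{on }\{M\ge m\}.
$$

Put $\mathcal Ur=\delta_M(R_M)$. By Assumption 5(i), $\mathcal U$ is bounded in $L^2$ and in $L^\infty$. By construction, $P(\mathcal Ur\mid R_m)=r(R_m)$ on $\{M\ge m\}$, so $r_{\mathcal Ur}=r$.

For $\zeta\in L^2(P)$, now set

$$
r=r_\zeta,\qquad r_1=r-A(a_r),\qquad r_2=r_1-(I-\mathcal K)^{-1}\mathcal Rr_1.
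$$

Let $\zeta'$ be $\zeta+\mathcal U(r_2-r)$ minus its mean. We have $\mathcal Rr_2=0$, and (C.1) shows that $r_2$ is orthogonal to every $A(a)$. Hence $P\{\zeta'\psi(\iota)\}=\Gamma\{r_2b_{\beta_0}(\iota)\}=0$, and $\zeta'\in\mathcal N$.

The map $\zeta\mapsto\zeta'$ is continuous in $L^2(P)$. It is the identity on $\mathcal N$, since there $a_r=0$ and $\mathcal Rr=0$. Finally, $\zeta'$ is bounded if $\zeta$ is bounded and, for some $N$, vanishes whenever an adjudication path has more than $N$ transitions. Such $\zeta$ are dense in $L^2(P)$, which proves the claim. ∎

### C.3. Exact submodels

**Proposition 4.** *There is $S\in L^2(P)^p$ with the following property. For every bounded $\zeta\in\mathcal N$ and all $(\beta,\tau)$ near $(\beta_0,0)$, there is a law $q_{\beta,\tau}P$ that satisfies (3) at $\beta$, with*

$$
q_{\beta,\tau}=1+(\beta-\beta_0)^\top S+\tau\zeta+o(\|\beta-\beta_0\|+|\tau|)\quad\text{in }L^2(P).\tag{C.5}
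$$

*Proof.* Below, "differentiable" means Fréchet differentiable in $(\beta,\tau)$ at $(\beta_0,0)$. Put $r=r_\zeta$. Since $\zeta\in\mathcal N$, the measure $(1+\tau r)\Gamma$ satisfies the restrictions at $\beta_0$.

*Step 1: the mean measure.* We seek $\Gamma'$ of the form

$$
\Gamma'(dR_0)=(1+\tau r)\,\Gamma(dR_0),\qquad\Gamma'(dR)=\rho(y)H_\beta(j)L_\beta(R)(1+\tau r)\,\Gamma(dR),\tag{C.6}
$$

with $\rho$ bounded and positive. Step 2 will show that $\Gamma'$ is finite and integrates the functions in (1).

Under $(1+\tau r)\Gamma$, the adjudication hazards are $\omega_{g_0}$. Multiplication by $L_g^A$ changes them to $\omega_g$, by the change of measure formula for bounded intensities (Andersen et al., 1993, Section II.7). Multiplication by a function of $y$ leaves them unchanged. Thus $\Gamma'A_g(a)=0$ for every choice of $\rho$.

In the notation of Section C.1, $\Gamma'$ has $\chi=\rho\kappa$, where

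$$
\kappa(y)=\frac{\Gamma\{w_gL_g^A(1+\tau r)\mid y\}}{\Gamma(w_{g_0}\mid y)},\qquad G'(s\mid y)=\frac{\Gamma\{w_gL_g^A(1+\tau r)1_{C\ge s}\mid y\}}{\Gamma\{w_gL_g^A(1+\tau r)\mid y\}}.
$$

Neither $\kappa$ nor $G'$ involves $\rho$. Put $\chi^0(W,s)=P\{(1+\tau\zeta)1_{C\ge s}\mid W\}/\bar e(W,s)$, and let $\chi^0$ vanish at all other histories. The measure $H_\beta\lambda_\beta\,dz\,de$ is equivalent to $\nu$. By (C.2)–(C.4), the remaining restrictions therefore hold if and only if

$$
\chi=\chi^0+\mathcal K'\chi\quad\nu\text{-a.e.}\tag{C.7}
$$

The first two derivatives of $\log L_g^A$ are bounded by a constant times one plus the number of transitions. The Poisson bound and Assumption 5(iii)–(iv) then show that $\kappa$ and $G'$ are differentiable in the supremum norm. By Assumption 5(iv), $p_\beta$ and $\lambda_\beta$ are differentiable in $L^1(du)$ and $L^1(dt\,dz)$, uniformly in the history. It follows from (C.4) that $\mathcal K'$ is differentiable in the operator norm on $L^\infty(\nu)$.

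By Lemma 3, equation (C.7) has a unique bounded solution for $(\beta,\tau)$ near $(\beta_0,0)$, and $\rho=\chi/\kappa$ is differentiable in $L^\infty(\nu)$. When $\beta=\beta_0$, the choice $\rho=1$ satisfies the restrictions, so it is this solution. In particular, $\rho>0$ near $(\beta_0,0)$.

*Step 2: the law.* Put $\rho_0=1$ and $\rho_m=\rho(y_m)$. Define $\delta_{m_0},\dots,\delta_0$ in this order by

$$
\delta_m(R_m)=\frac{\rho_mP(1+\tau\zeta\mid R_m)-P\{(1+\tau\zeta)K_m(\beta)\delta_M(R_M)1_{M>m}\mid R_m\}}{P\{(1+\tau\zeta)K_m(\beta)1_{M=m}\mid R_m\}}\tag{C.8}
$$

on $\{M\ge m\}$, and set

$$
q_{\beta,\tau}=(1+\tau\zeta)\,\delta_M(R_M)\prod_{l=1}^ML_\beta(R_l).
$$

The remainder after the linear Taylor term of $K_m$ is at most

$$
\|\beta-\beta_0\|^2(G_m+G_m^2)\,e^{\|\beta-\beta_0\|G_m}.
$$

By Assumption 5(v), the operator $F\mapsto P\{K_m(\beta)F\mid R_m\}$ on $L^\infty$ is thus differentiable in operator norm, and $K_0(\beta)=\prod_lL_\beta(R_l)$ is differentiable in $L^2(P)$. By Assumption 5(i), the denominators in (C.8) are at least $\varepsilon/2$ near $(\beta_0,0)$.

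Backward induction shows that each $\delta_m$ is differentiable in $L^\infty$ and equals $1$ when $\beta=\beta_0$. Hence $q_{\beta,\tau}$ is positive and differentiable in $L^2(P)$. We have $q_{\beta_0,\tau}=1+\tau\zeta$, and $q_{\beta,0}$ does not involve $\zeta$. This proves (C.5), with $S$ independent of $\zeta$.

Equation (C.8) says that $P(q_{\beta,\tau}\mid R_0)=P(1+\tau\zeta\mid R_0)$ and, for $m\ge1$,

$$
P(q_{\beta,\tau}\mid R_m)=\rho(y_m)H_\beta(j_m)L_\beta(R_m)\,P(1+\tau\zeta\mid R_m)\quad\text{on }\{M\ge m\}.
$$

Thus $q_{\beta,\tau}P$ is a probability measure with mean measure (C.6). It integrates $\Psi$ by the Cauchy–Schwarz inequality, and it satisfies (3) by Step 1. ∎

Since $q_{\beta,\tau}P$ is absolutely continuous with respect to $P$, it also satisfies Assumption 3(i).

### C.4. Proof of Theorem 1(iii)

For $v\in\mathbb R^p$ and bounded $\zeta\in\mathcal N$, take $\beta_t=\beta_0+tv$ and $Q_t=q_{\beta_t,t}P$. By (C.5) and the identity $\sqrt q-1=(q-1)/(\sqrt q+1)$, this submodel is differentiable in quadratic mean with score $v^\top S+\zeta$. These scores form a linear space. By Proposition 3, its closure is $\mathcal T=\operatorname{span}(S)+\mathcal N$.

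Differentiating $P\{q_{\beta,0}\psi_\beta(\iota)\}=0$ gives $P\{\psi(\iota)S^\top\}=D(\iota)$ for bounded $\iota$. By Lemma 2,

$$
P\{\varphi_*(v^\top S+\zeta)\}=v.\tag{C.9}
$$

It remains to show that the coordinates of $\varphi_*$ lie in $\mathcal T$. Let $F$ have mean zero and be orthogonal to $\mathcal T$. Then $F\in\mathcal L$, so $F=\lim\psi(\iota^{(i)})$ for some bounded $\iota^{(i)}$. Moreover, $D(\iota^{(i)})\to P(FS^\top)=0$. Fix a bounded tuple $\boldsymbol\iota$ with $D(\boldsymbol\iota)=I$. The instruments $\iota^{(i)}-D(\iota^{(i)})\boldsymbol\iota$ have $D=0$, and their moment functions still converge to $F$. So $F\in\mathcal L_0$, and $F$ is orthogonal to $\varphi_*$. Hence $\varphi_*\in\mathcal T^p$.

We have shown that the scores form a linear space and that $\varphi_*$, which lies in its closure, represents the derivative of the parameter by (C.9). This is the definition of the efficient influence function. Under these hypotheses, the convolution statement, the minimax bound and the regularity of an estimator with influence function $\varphi_*$ are Theorem 25.20, Theorem 25.21 and Lemma 25.23 of van der Vaart (1998). They apply equally to any subvector of $\beta$. ∎

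## D. Additional Details for the Application

*Proof of Proposition 1.* Put $x=2-T$, and let $d\le x$ be the time since onset. The intensities of the first and second claims are

$$
\frac{\theta_1e^{-\theta_1t}fe^{-fu}}{1-\int_0^t\theta_1e^{-\theta_1s}\{1-e^{-f(2-s)}\}\,ds}\qquad\text{and}\qquad\frac{\theta_2}{1-e^{-(fx-\theta_2d)}}.
$$

Since $fx-\theta_2d\ge(f-\theta_2)x$, their integrals and their first two log-derivatives are bounded on $\mathbb B$. So are the first two log-derivatives of the truncated delay density.

The dependence on $u$ identifies $f$, the limit $t\downarrow0$ then identifies $\theta_1$, and the second intensity has a positive derivative in $\theta_2$. The same three steps give Assumption 4(iii). Finally,

$$
P(M=0)\ge e^{-2},\qquad P(M=1\mid R_1)\ge c(1-c)e^{-2c}\quad\text{on }\{M\ge1\}.
$$

Since $C=\eta$ and all claims are true, Assumptions 4 and 5 hold.

*The two-step estimator.* All constants below are independent of $c$. The first-step estimator of $f$ uses only the reported pairs $(T,U)$. Its influence function $\varphi_f$ therefore has a finite variance that does not depend on $c$.

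The terms of the second-step log-likelihood that contain $\theta_2$ are

$$
1_{M=2}(\log\theta_2-\theta_2T')+1_{M=1}\log(e^{-\theta_2x}-e^{-fx}).
$$

The score is

$$
s=1_{M=2}\Big(\frac1{\theta_2}-T'\Big)-1_{M=1}\,\frac{x}{1-e^{-(f-\theta_2)x}}.
$$

It does not involve $\theta_1$, and its second term and $\partial_fs$ are bounded. Since $P(M=2)\asymp c$, the information is $i_c=Ps^2=-P\partial_{\theta_2}s\asymp1/c$. The influence function for $\theta_2$ is $i_c^{-1}\{s+P(\partial_fs)\varphi_f\}$. Hence

$$
v(c)^{1/2}\ge i_c^{-1/2}-O(i_c^{-1}),
$$

which proves the first bound.

*The efficient estimator.* The variable

$$
F=1\{T\le1,\ T'\le1\}-1\{T\le1,\ U\le c\}
$$

is observable. It vanishes when $T'=U/c$. In the other case, which has probability $c$, each indicator has conditional mean at most $c$. Thus $PF^2\le2c^2$.

By Lemma 1, under each law of Proposition 4 the mean of $F$ is $(1-e^{-\theta_1})(e^{-fc}-e^{-\theta_2})$. Differentiate along the submodels and compare with (C.9). Since $\varphi_*\in\mathcal T^p$, the projection of $F$ onto $\mathcal T$ is

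$$
(1-e^{-1})e^{-c}\,(\varphi_{*,\theta_2}-c\,\varphi_{*,f}).
$$

By Theorem 1(ii), $P\varphi_{*,f}^2\le P\varphi_f^2$. Therefore

$$
v_*(c)^{1/2}\le c\,(P\varphi_f^2)^{1/2}+\frac{\sqrt2\,c\,e^c}{1-e^{-1}},
$$

which proves the second bound. ∎
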